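\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bA}{\bm{A}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\tX}{\widetilde{\bm{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bk}{\bar{k}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{\mathsf{Cov}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\diag}{diag}

\title{Capacity of Large Isotropic Fading Networks with Two Receivers per Transmitter via Gaussian Noise Transforms}
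\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Capacity regions of Gaussian networks with interference are unknown in most cases. This paper determines the capacity region per antenna, in the limit of many antennas, for a class of real-valued fading networks with any finite number of users. Two assumptions define the class. First, each transmitter is heard by at most two receivers. It may have a private message for each of them and a common message for both. Second, up to fixed link gains, the matrix seen by each receiver is right-orthogonally invariant, has a nondegenerate compactly supported limiting spectrum, is redrawn at every channel use, and is known to that receiver but not to the transmitters. The class includes the MIMO X channel, the two-user broadcast and interference channels, and cyclic and many-to-one networks of every size.

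At every fixed signal-to-noise ratio, two-layer Gaussian superposition coding with power control attains the limiting region. The fading laws enter only through the Legendre dual of the integrated R-transform. The converse rests on a form of Reeves's additivity formula, which we prove uniformly over all peak-limited codebooks and all block lengths.
\end{abstract}

\section{Introduction}

A wireless network with many antennas is a collection of high-dimensional linear transforms that share their inputs. In the model studied here, receiver $k$ observes at time $t$ the vector
\begin{align}
\bY_{kt} = \bA_{kt}\,\big(\sqrt{g_{kj}}\,\bX_{jt}\big)_{j\in\cT_k} + \bW_{kt}. \label{eq:model}
\end{align}
The set $\cT_k$ lists the transmitters that it hears. Their signals $\bX_{jt}$ are scaled by the link gains $g_{kj}$ and stacked into one vector. The matrix $\bA_{kt}$ describes the fading, and $\bW_{kt}$ is standard Gaussian noise. The basic question is which rates can be supported when the receivers know the fading and the transmitters do not.

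Even small networks have resisted an exact answer. For the static two-user interference channel, Han--Kobayashi coding \cite{HK} with Gaussian inputs is within one bit of capacity \cite{ETW}. The corresponding MIMO gap grows with the number of antennas \cite{KV}. The scheme is suboptimal for some discrete channels \cite{NXY}, and a recent preprint gives a counterexample to its optimality with Gaussian inputs \cite{counter}. Results for the X channel \cite{MMK} and for many-to-one and cyclic networks \cite{BPT,ZY} mostly concern degrees of freedom or constant gaps.

Under fading that is unknown to the transmitters, the degrees of freedom of MIMO broadcast and interference channels were found in \cite{HJSV,VV,ZG}. A constant gap for the single-antenna interference channel was obtained in \cite{SKD}. At fixed signal-to-noise ratio (SNR), exact regions are available for special channels or for prescribed ensembles of random codes \cite{BET,BEK}.

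A different line of work computes the mutual information of large random linear models. Reeves \cite{Reeves} proposed that the contributions of the input and of an orthogonally invariant matrix add in a transform domain. The input enters through its mutual information in additive Gaussian noise, and the matrix through its integrated R-transform. For IID inputs this agrees with the replica prediction \cite{TCVS}, which was proved for certain product ensembles in \cite{BMMK} and for narrow spectra in \cite{LFSW}.

The transforms of \cite{Reeves}, however, are defined for every random vector, and in particular for a codeword. If additivity holds for all codebooks, it becomes a tool for proving converses. This paper carries out that program.

\subsection{Contributions}

\begin{itemize}
\item \emph{A capacity theorem.} Suppose that each transmitter is heard by at most two receivers and that the fading is isotropic in the sense of Definition~\ref{def:iso}. Theorem~\ref{thm:cap} gives the limit of the capacity region per antenna. The number of users, the antenna ratios, the gains and the message sets are arbitrary. The block length tends to infinity first, so this is the ordinary Shannon capacity region, with no restriction on the codes.

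\item \emph{Additivity for codebooks.} Theorem~\ref{thm:add} shows that an isotropic fading channel behaves as a Gaussian noise channel with an adversarially chosen SNR in each time slot, plus an explicit price for that choice. The error per dimension vanishes uniformly over peak-limited codebooks and block lengths.

\item \emph{A layering lemma.} Lemma~\ref{lem:layer} compares an arbitrary codeword, at many SNR profiles simultaneously, with a digital layer superposed on a Gaussian layer. This step turns the multi-letter converse into a single-letter one.
\end{itemize}

Several known ideas enter the proofs. The layering lemma builds on the single-crossing property of the MMSE \cite{GWSV,RPD}, which was applied to interfering codes in \cite{BPS}. The interpolation is related to the adaptive and Hamilton--Jacobi methods \cite{BM,DM}, and we take from the latter the use of regularity at a minimizer. Conditioning on a small amount of side information is in the spirit of wringing \cite{Ahlswede}.

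\subsection{Overview of main results}

Each receiver $k$ has a potential function $\Gamma_k(\theta,q)$, where $q$ lists the powers of the transmitters and $\theta$ is an effective SNR. It is a sum of one term for each transmitter and one term for the matrix. Its minimum over $\theta$ is the mutual information per antenna for Gaussian inputs. The limiting capacity region is cut out by differences of these minima. The converse has three steps.
\begin{itemize}
\item \emph{Decoupling:} Fano's inequality bounds rates by a difference of two mutual informations. Additivity replaces both by sums over the transmitters of mutual informations in Gaussian noise.
\item \emph{Layering:} The subtracted term selects an SNR profile at each receiver. Comparing the profiles of the two receivers of a transmitter determines its private powers and its rate split.
\item \emph{Consistency:} These powers affect the SNR profiles used in the remaining bounds. Submodularity reduces those bounds to a chain, and a fixed-point theorem makes all the choices agree.
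\end{itemize}

\section{Gaussian Noise Transforms of a Codebook}\label{sec:transforms}

\subsection{Mutual information and extrinsic variance}

Logarithms are natural. Let $M$ be a random variable with finitely many values. A \emph{codeword} $\bX=(\bX_1,\dots,\bX_n)$ with $\bX_t\in\reals^D$, the \emph{side information} $V$, and a \emph{label} $L$ are all functions of $M$. Channel noise and fading are independent of $M$.

For a positive semidefinite matrix $S$, let $\Sigma$ be the conditional covariance of $\bX$ given $(S^{1/2}\bX+\bW,V)$. The function $S\mapsto I(\bX;S^{1/2}\bX+\bW\mid V)$ is concave. Its first and second derivatives in a symmetric direction $\Delta$ are \cite{PP,RPD}
\begin{align}
\tfrac12\E\tr(\Delta\Sigma),\qquad -\tfrac12\E\tr(\Delta\Sigma\Delta\Sigma). \label{eq:derivs}
\end{align}

A \emph{profile} is a vector $s\in[0,\infty)^n$. Profiles are ordered entrywise, and $\vee$ denotes the entrywise maximum. Put $\tX(s)=(\sqrt{s_t}\bX_t+\bW_t)_{t\le n}$ and
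\begin{align*}
f(s)=I(\bX;\tX(s)\mid V),\qquad u_t(s)=\frac1D\,\mathsf{mmse}(\bX_t\mid\tX(s),V),\qquad \pi_t(s)=\frac{u_t(s)}{1-s_tu_t(s)}.
\end{align*}
We call $\pi_t$ the \emph{extrinsic variance}. If $\bX_t$ is a function of $V$, then $u_t=\pi_t=0$. Otherwise $u_t>0$ everywhere, and \eqref{eq:derivs} and Jensen's inequality give $\partial_tu_t\le-u_t^2$. Hence $1/\pi_t=1/u_t-s_t$ is nondecreasing in $s_t$. By data processing it is also nondecreasing in the other entries. Thus $\pi_t$ is continuous and nonincreasing, and
\begin{align}
0\le\pi_t(s)\le\frac1D\E\|\bX_t\|^2,\qquad \partial_tf(s)=\frac D2\,\frac{\pi_t(s)}{1+s_t\pi_t(s)}. \label{eq:pi}
\end{align}

\subsection{The dual of the integrated R-transform}

Let $\nu$ be a probability measure on $[0,\Lambda]$ that is not a point mass. For $v\ge0$ define
\begin{align}
w(v)=\int\frac{\lambda}{1+v\lambda}\,\dd\nu,\qquad r(v)=\frac{w(v)}{1-vw(v)},\qquad
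J^*(r(v))=\frac12\int\log\frac{1+v\lambda}{1+vr(v)}\,\dd\nu. \label{eq:Jstar}
\end{align}
Since $r'=-\var_\nu\big(\lambda/(1+v\lambda)\big)/(1-vw)^2<0$, this defines $J^*$ on the range of $r$. Differentiating shows that at $\theta=r(v)$,
\begin{align}
-2\theta\,\frac{\dd J^*}{\dd\theta}=\frac{v\theta}{1+v\theta}=\int\frac{v\lambda}{1+v\lambda}\,\dd\nu. \label{eq:Jder}
\end{align}
The number $r(v)$ is the R-transform of $\nu$ evaluated at $-v/(1+vr(v))$, and $J^*$ is the Legendre dual of the integrated R-transform introduced in \cite{Reeves}.

\begin{definition}\label{def:iso}
A sequence of random matrices $\bA$ with $D\to\infty$ columns is \emph{isotropic with limit $\nu$} if $\bA O$ has the same law as $\bA$ for every orthogonal $O$, and the expected Wasserstein-1 distance between $\nu$ and the empirical spectral distribution of $\bA^T\bA$ tends to zero. We always require that $\nu$ have compact support and not be a point mass.
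\end{definition}

\begin{example}[IID Gaussian matrices]
If $\bA$ has about $\beta D$ rows and IID $\mathcal N(0,1/D)$ entries, then $J^*(\theta)=\frac\beta2\big(\log\frac\beta\theta+\frac\theta\beta-1\big)$.
\end{example}

\begin{example}[Haar projections]
If $\bA$ consists of about $\beta D$ rows of a Haar orthogonal matrix, with $0<\beta<1$, then $J^*(\theta)=\frac\beta2\log\frac\beta\theta+\frac{1-\beta}2\log\frac{1-\beta}{1-\theta}$.
\end{example}

\subsection{Additivity for arbitrary codebooks}

\begin{theorem}\label{thm:add}
Fix $K\ge1$ and an isotropic sequence with limit $\nu$, and let $\Theta=r([0,K])$. There is a sequence $\epsilon_D\to0$ with the following property. Let $n$ and $(M,\bX,V)$ be arbitrary, with $\|\bX_t\|^2\le KD$ for all $t$. Let $\bY_t=\bA_t\bX_t+\bW_t$, where the $\bA_t$ are independent copies of $\bA$.
\begin{enumerate}[(a)]
\item For every $\theta\in\Theta^n$,
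\[
I(\bX;\bY\mid\bA,V)\le I(\bX;\tX(\theta)\mid V)+D\sum_tJ^*(\theta_t)+\epsilon_DnD.
\]
\item There are a label $L$ with $H(L)\le\epsilon_DnD$ and a profile $\theta^*=\theta^*(L)\in\Theta^n$ such that
\[
I(\bX;\bY\mid\bA,V)\ge I(\bX;\tX(\theta^*)\mid V,L)+D\sum_t\E J^*(\theta^*_t)-\epsilon_DnD.
\]
\end{enumerate}
\end{theorem}

The label accounts for the fact that a codebook may be a mixture of subcodes with different behavior. The proof is in Section~\ref{sec:proofadd}.

\subsection{Comparison with a Gaussian layer}

Fix a reference profile $b$ and a chain of profiles $a^1\le\dots\le a^d$. Put $b^0=b$ and $b^i=a^i\vee b$. Call $p\in\reals^n$ \emph{admissible} if, for every $t$ and $i$,
\begin{align}
0\le p_t\le\pi_t(b),\qquad a^i_t>b_t\ \Rightarrow\ p_t\ge\pi_t(b^{i-1}),\qquad a^i_t<b_t\ \Rightarrow\ p_t\le\pi_t(b^i). \label{eq:adm}
\end{align}

\begin{lemma}\label{lem:layer}
The admissible set is a nonempty product of closed intervals, and it has a closed graph as a function of the chain. Its $t$-th interval contains $0$ if $a^d_t\le b_t$. If $p$ is admissible, then
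\begin{align}
f(s)-\frac D2\sum_t\log(1+s_tp_t)\le f(b)-\frac D2\sum_t\log(1+b_tp_t) \label{eq:layer}
\end{align}
for every $s\le b$ and for $s=a^1,\dots,a^d$.
\end{lemma}

\begin{proof}
If $a^d_t\le b_t$, then $p_t=0$ satisfies \eqref{eq:adm}. Otherwise let $i$ be the first index with $a^i_t>b_t$. Then $p_t=\pi_t(b^{i-1})$ satisfies \eqref{eq:adm}, because $\pi_t$ is nonincreasing. The graph is closed because $\pi_t$ is continuous and the premises in \eqref{eq:adm} are strict inequalities.

Let $\psi(s)$ be the left side of \eqref{eq:layer}. By \eqref{eq:pi}, $\partial_t\psi(s)$ has the sign of $\pi_t(s)-p_t$. For $s\le b$ we have $\pi_t(s)\ge\pi_t(b)\ge p_t$, so $\psi(s)\le\psi(b)$.

To reach $a^i$, follow line segments through $b^0,b^1,\dots,b^i,a^i$. On the segment from $b^{l-1}$ to $b^l$, an entry that moves is increasing and has $a^l_t>b_t$, so $\pi_t(s)\le\pi_t(b^{l-1})\le p_t$. On the last segment, an entry that moves is decreasing and has $a^i_t<b_t$, so $\pi_t(s)\ge\pi_t(b^i)\ge p_t$. Hence $\psi$ is nonincreasing along the whole path.
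\end{proof}

\section{Networks with Two Receivers per Transmitter}\label{sec:networks}

\subsection{Problem formulation}

Consider the real channel \eqref{eq:model} with finitely many transmitters and receivers and fixed gains $g_{kj}\ge0$. Transmitter $j$ has $N_j$ antennas, so $\bA_{kt}$ has $D_k=\sum_{j\in\cT_k}N_j$ columns.

\begin{assumption}[Two Receivers per Transmitter]\label{as:two}
Each transmitter belongs to exactly two of the sets $\cT_k$.
\end{assumption}

A transmitter heard by only one receiver is covered by linking it, with gain zero, to an extra receiver. When $j\in\cT_k$, we write $\bk$ for the other receiver of $j$.

Transmitter $j$ has a message $M_{jk}$ for receiver $k$, a message $M_{j\bk}$ for receiver $\bk$, and a message $M_{j0}$ for both. All messages are independent and uniform, and any of them may be absent. Encoders are deterministic and satisfy $\sum_{t\le n}\|\bX_{jt}\|^2\le nN_j$. Receiver $k$ decodes its messages from $(\bY_{kt},\bA_{kt})_{t\le n}$. The capacity region is the closure of the set of rate vectors achievable with vanishing average error probability as $n\to\infty$.

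\subsection{Converging sequences}

We consider a sequence of networks indexed by $N$, with $N_j/N\to\alpha_j\in(0,\infty)$. Let $\delta_k=\sum_{j\in\cT_k}\alpha_j$, and let $\cC_N$ be the capacity region of the $N$-th network.

\begin{assumption}[Isotropic Fading]\label{as:iso}
For each $k$, the matrices $\bA_{kt}$ are IID over $t$ and isotropic with a limit $\nu_k$.
\end{assumption}

The invariance applies jointly to all the columns of $\bA_{kt}$. It holds in particular when the links are independent IID Gaussian matrices with arbitrary gains. Let $r_k$ and $J_k^*$ be the functions \eqref{eq:Jstar} for $\nu_k$.

\begin{definition}
For powers $q=(q_j)_{j\in\cT_k}\ge0$ and $\theta$ in the range of $r_k$, let
\begin{align*}
\Gamma_k(\theta,q)=\frac12\sum_{j\in\cT_k}\alpha_j\log(1+g_{kj}\theta q_j)+\delta_kJ_k^*(\theta),\qquad F_k(q)=\min_\theta\Gamma_k(\theta,q).
\end{align*}
\end{definition}

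\begin{lemma}\label{lem:pot}
\begin{enumerate}[(i)]
\item The minimizer $\theta_k(q)$ exists and is unique, continuous and nonincreasing. It lies in $r_k([0,K])$ if $g_{kj}q_j\le K$ for all $j$.
\item $F_k$ is nondecreasing and submodular.
\item If $q\ge q'$ and $\theta^*$ is in the range of $r_k$, then
$\Gamma_k(\min\{\theta_k(q),\theta^*\},q)-\Gamma_k(\theta^*,q')\le F_k(q)-F_k(q')$.
\item If $G_q$ is the block diagonal matrix with blocks $g_{kj}q_jI_{N_j}$, then $\frac1{2N}\E\log\det(I+\bA_{kt}G_q\bA_{kt}^T)\to F_k(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Jder}, at $\theta=r_k(v)$,
\begin{align}
2\theta\,\partial_\theta\Gamma_k=\sum_j\alpha_j\frac{g_{kj}\theta q_j}{1+g_{kj}\theta q_j}-\delta_k\frac{v\theta}{1+v\theta}. \label{eq:stat}
\end{align}
This is strictly increasing in $\theta$ and nondecreasing in $q$. It is nonnegative at $v=0$, and nonpositive at $v=K$ when all $g_{kj}q_j\le K$. This proves (i). By the envelope theorem, $\partial_jF_k=\frac12\alpha_jg_{kj}\theta_k(q)/(1+g_{kj}\theta_k(q)q_j)$. This is nonnegative and nonincreasing in the other entries of $q$, which proves (ii).

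Part (iii) is immediate if $\theta_k(q)\le\theta^*$. Otherwise, note that $\Gamma_k(\theta,q)-\Gamma_k(\theta,q')$ is nondecreasing in $\theta$. Its value at $\theta^*$ is therefore at most its value at $\theta_k(q)$, which is at most $F_k(q)-F_k(q')$.

Part (iv) is the classical log-determinant formula for asymptotically free matrices \cite{TV,TCSV}. If $\bA^T\bA$ and $G$ have limiting spectra $\nu$ and $\mu$, it states that the limit of $\frac1D\E\log\det(I+\bA G\bA^T)$ is $\int\log(1+v\lambda)\,\dd\nu+\int\log(1+\theta x)\,\dd\mu-\log(1+v\theta)$, where
\[
\int\frac{\dd\nu}{1+v\lambda}=\int\frac{\dd\mu}{1+\theta x}=\frac1{1+v\theta}.
\]
These equations say that $\theta=r(v)$ and that \eqref{eq:stat} vanishes.
\end{proof}

\subsection{Results}

Let $R=(R_{j0},R_{jk})$ be a vector of rates, normalized by $N$. A \emph{design} for $R$ consists of rate splits $\rho_{jk}\in[0,R_{jk}]$, a finite random variable $Q$, and nonnegative powers $P_j(Q)$ and $p_{jk}(Q)$ such that
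\[
\E P_j\le1,\qquad p_{jk}+p_{j\bk}\le P_j,\qquad p_{jk}\,p_{j\bk}=0 .
\]
Here $P_j$ is the total power and $p_{jk}$ is the power of a private layer for receiver $k$. The rest of the power forms a common layer, which carries $M_{j0}$ and a part of $M_{jk}$ of rate $\rho_{jk}$, for both $k$. At any given time a transmitter uses at most two layers.

For receiver $k$, an \emph{error pattern} is a vector $\omega\in\{0,1,2\}^{\cT_k}$. It determines powers $q^\omega_j$ and rates $\varrho_j^\omega$ as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
$\omega_j$ & Layer in error & $q_j^\omega$ & $\varrho_j^\omega$\\
\midrule
$0$ & none & $p_{j\bk}$ & $0$\\
$1$ & private & $p_{jk}+p_{j\bk}$ & $R_{jk}-\rho_{jk}$\\
$2$ & common & $P_j$ & $R_{j0}+R_{jk}+\rho_{j\bk}$\\
\bottomrule
\end{tabular}
\end{center}
Write $q^0$ for the powers of the all-zero pattern. The \emph{slack} of the pattern is
\begin{align}
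S_{k,\omega}=\E\big[F_k(q^\omega)-F_k(q^0)\big]-\sum_{j\in\cT_k}\varrho_j^\omega. \label{eq:slack}
\end{align}

\begin{definition}
The region $\cR$ is the closure of the set of $R\ge0$ that have a design with $S_{k,\omega}\ge0$ for all $k$ and $\omega$.
\end{definition}

\begin{theorem}\label{thm:cap}
Under Assumptions~\ref{as:two} and~\ref{as:iso}, $N^{-1}\cC_N$ converges to $\cR$ in Hausdorff distance. The same holds when some messages are absent, with their rates and the corresponding private powers set to zero.
\end{theorem}

\begin{example}[Two receivers]
One transmitter gives the broadcast channel with private and common messages. Two transmitters, each with messages for both receivers, give the X channel. Removing the cross messages gives the interference channel. In that case Theorem~\ref{thm:cap} says that Gaussian Han--Kobayashi coding with power control is optimal up to $o(N)$.
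\end{example}

\begin{example}[Many receivers]
Regard the receivers as the vertices of a multigraph and the transmitters as its edges. Every finite loopless multigraph is allowed. A cycle gives the cyclic interference channel, and a star gives the many-to-one channel.
\end{example}

\section{Proof of Theorem~\ref{thm:add}}\label{sec:proofadd}

Constants $C$ depend only on $K$ and $\nu$, and $D$ is assumed to be large.

\subsection{An exact identity}

Let $\bU_1,\dots,\bU_n$ be independent and Haar distributed on $SO(D)$. For an array $\gamma\in[0,\infty)^{n\times D}$, let $\bY(\gamma)$ have entries $\sqrt{\gamma_{ti}}\,(\bU_t\bX_t)_i+W_{ti}$. For a label $L$ and a value $\ell$, put
\[
I_\ell(\gamma)=I(\bX;\bY(\gamma)\mid\bU,V,L=\ell),\quad \Sigma_t=\cov(\bU_t\bX_t\mid\bY(\gamma),\bU,V,L=\ell),\quad e_{ti}=\E[\Sigma_{t,ii}\mid L=\ell].
\]
The function $I_\ell$ is concave. Each entry of $\bU_t\bX_t$ has second moment at most $K$, so \eqref{eq:derivs} and the linear MMSE bound give
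\begin{align}
\frac{\partial I_\ell}{\partial\gamma_{ti}}=\frac{e_{ti}}2,\qquad 0\le e_{ti}\le\frac K{1+K\gamma_{ti}},\qquad \tr\Sigma_t\le KD. \label{eq:basic}
\end{align}

By invariance, $\bA_t^T\bA_t$ has the law of $\bU_t^T\diag(\lambda)\bU_t$, where the spectrum $\lambda$ is independent of $\bU_t$. By \eqref{eq:basic}, replacing all these spectra by one deterministic vector $\lambda\in[0,\Lambda]^D$ whose empirical law converges to $\nu$ changes the mutual information by $o(1)\,nD$. We make this replacement. The empirical variance of $\lambda$ is then bounded away from zero.

Fix $t$ and drop it from the notation. For $\gamma>0$ we claim that
\begin{align}
e_i-e_j=(\gamma_j-\gamma_i)\,\E\big[\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2\mid L=\ell\big]. \label{eq:ward}
\end{align}
If $\gamma_i=\gamma_j$, this holds by symmetry. Otherwise, conjugate $\diag(\gamma)$ by a rotation in the $(i,j)$ plane. This leaves the law of $\bU^T\diag(\gamma)\bU$ unchanged, so the mutual information is constant in the angle. At angle zero, the first two derivatives of the conjugated matrix are $\pm(\gamma_j-\gamma_i)(E_{ij}+E_{ji})$ and $2(\gamma_j-\gamma_i)(E_{ii}-E_{jj})$, where $E_{ij}$ are the matrix units. By \eqref{eq:derivs}, the second derivative of the mutual information is
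\[
(\gamma_j-\gamma_i)(e_i-e_j)-(\gamma_j-\gamma_i)^2\,\E[\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2\mid L=\ell].
\]
It must vanish, which gives \eqref{eq:ward}.

\subsection{The interpolation}

For $\tau\in[0,1]$ and $v\in[0,K]$, let $w_i=\lambda_i/(1+v\lambda_i)$. Let $\bar w$ and $\sigma^2$ be the empirical mean and variance of the $w_i$, so that $\sigma^2\ge1/C$. Define $m_i=m_i(\tau,v)\in[0,\Lambda]$ and $\kappa$ by
\begin{align}
\frac{m_i}{1+vm_i}=(1-\tau)w_i+\tau\bar w,\qquad \kappa(\tau,v)=\frac12\sum_i\log\frac{1+v\lambda_i}{1+vm_i}. \label{eq:path}
\end{align}
Concavity of $x\mapsto\log(1-vx)$ gives $\kappa\ge0$. The functions $m_i$ and $\kappa/D$ have bounded derivatives up to order two. At $\tau=0$ we have $m=\lambda$ and $\kappa=0$. At $\tau=1$ all the $m_i$ are equal, and $(m_i,\kappa/D)\to(r(v),J^*(r(v)))$ uniformly in $v$. Using $\partial_vw_i=-w_i^2$, we also find
\begin{align}
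\partial_vm_i=-\tau\big[\sigma^2+(1-\tau)(w_i-\bar w)^2\big](1+vm_i)^2. \label{eq:dvm}
\end{align}

Let $\eta=D^{-1/8}$. For $v\in[0,K]^n$ and $z\in[0,\infty)^{n\times D}$, write $m(\tau,v)$ for the array $(m_i(\tau,v_t))_{t,i}$, and define
\begin{align*}
G_\ell(\tau,v,z)&=I_\ell\big(m(\tau,v)+z\big)+\sum_t\kappa(\tau,v_t)+\frac1{4\eta}\sum_{t,i}\big(z_{ti}-\eta(K+1)\big)^2,\\
\Phi(\tau)&=\min_L\Big\{\E\min_{v,z}G_L(\tau,v,z)+\sqrt D\,H(L)\Big\}.
\end{align*}
The outer minimum is over the finitely many partitions of the alphabet of $M$. The key estimate is
\begin{align}
\Phi(\tau')\le\Phi(\tau)+CnD\big[(\tau'-\tau)^2+\eta|\tau'-\tau|\big],\qquad \tau\in(0,1],\ \tau'\in[0,1]. \label{eq:step}
\end{align}

We first show that \eqref{eq:step} implies the theorem. The function $\Phi$ is $CnD$-Lipschitz. Summing \eqref{eq:step} in both directions over a grid of spacing about $\eta$ therefore gives $|\Phi(1)-\Phi(0)|\le C\eta nD$.

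By \eqref{eq:basic}, the minimum over $z$ exceeds $I_\ell(m)+\sum_t\kappa$ by an amount in $[0,C\eta nD]$. Conditioning on $L$ lowers a mutual information by at most $H(L)$. Hence $\Phi(0)$, and therefore also $\Phi(1)$, is within $C\eta nD$ of $I(\bX;\bY(\lambda)\mid\bU,V)$. At $\tau=1$ the rotations play no role, and $\bY(m)$ is a Gaussian noise observation of $\bX$. A constant label in $\Phi(1)$ gives (a). The optimal label gives (b), since $\sqrt D\,H(L)\le\Phi(1)\le CnD$.

It remains to prove \eqref{eq:step}. Fix $\tau>0$ and an optimal label $L$. For each $\ell$ fix a minimizer $(v,z)$. From now on $\Sigma_t$ and $e_{ti}$ are evaluated at $\gamma=m(\tau,v)+z$.

\subsection{Conditions at the minimizer}

The derivative of $G_\ell$ in $z_{ti}$ is $\frac12e_{ti}+\frac1{2\eta}(z_{ti}-\eta(K+1))$, which is negative at $z_{ti}=0$. The minimizer is thus interior in $z$, and
\begin{align}
z_{ti}=\eta(K+1-e_{ti})\in[\eta,\eta(K+1)]. \label{eq:z}
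\end{align}
The second derivative of $G_\ell$ in $z$ along the all-ones array is nonnegative. By \eqref{eq:derivs}, this gives
\begin{align}
\sum_t\E\big[\|\Sigma_t\|_F^2\mid L=\ell\big]\le nD/\eta. \label{eq:thermal}
\end{align}

Next put $y_{ti}=e_{ti}(1+v_tm_{ti})-v_t$. Equation \eqref{eq:path} implies $\sum_im_i/(1+vm_i)=\sum_iw_i$. Differentiating $G_\ell$ therefore gives
\begin{align}
\partial_{v_t}G_\ell=\frac12\sum_i\frac{\partial_vm_{ti}}{1+v_tm_{ti}}\,y_{ti},\qquad
\partial_\tau G_\ell=\frac12\sum_{t,i}\frac{\partial_\tau m_{ti}}{1+v_tm_{ti}}\,y_{ti}. \label{eq:dG}
\end{align}
The first derivative vanishes at the minimizer, even on the boundary. At $v_t=0$ all $y_{ti}\ge0$, so it is nonpositive by \eqref{eq:dvm}, while minimality makes it nonnegative. At $v_t=K$ all $y_{ti}\le0$ by \eqref{eq:basic}, and both signs are reversed. Normalizing the coefficients with \eqref{eq:dvm}, we obtain weights such that
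\begin{align}
\sum_ia_{ti}y_{ti}=0,\qquad \sum_ia_{ti}=1,\qquad 0<a_{ti}\le C/D. \label{eq:weights}
\end{align}

\subsection{Concentration}

For an array $\varphi=\varphi(L)\in[0,1]^{n\times D}$, write $Z_t(\varphi)=\sum_i\varphi_{ti}(\Sigma_{t,ii}-e_{ti})$. We show that optimality of the label implies
\begin{align}
\sum_t\E|Z_t(\varphi)|\le C\eta nD. \label{eq:conc}
\end{align}

Let $\varepsilon=D^{-1/4}=\eta^2$. For $\xi\in\{0,1\}^n$, let $\bY^\xi$ consist of $\bY(\gamma)$ together with an observation of $\bU_t\bX_t$ in fresh noise, at SNRs $(\varepsilon\varphi_{ti})_i$, for every $t$ with $\xi_t=1$. This is equivalent to replacing $z_{ti}$ by $z_{ti}+\varepsilon\xi_t\varphi_{ti}$. By \eqref{eq:z}, that replacement changes the quadratic term of $G_L$ by
\[
\chi(\xi)\le-\frac\varepsilon2\sum_{t,i}\xi_t\varphi_{ti}e_{ti}+\frac{\varepsilon^2nD}{4\eta}.
\]
Define the information density and its conditional mean,
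\[
\imath_\xi=\log\frac{p(\bY^\xi\mid\bX,\bU,L)}{p(\bY^\xi\mid\bU,V,L)},\qquad d_\xi=\E[\imath_\xi\mid M].
\]

Given $M$, we can write
\[
\imath_\xi=-\log\sum_xP(x\mid V,L)\exp\big(-\tfrac12\|B(\bX-x)\|^2-\bW^TB(\bX-x)\big),
\]
where the $t$-th diagonal block of $B$ is a bounded matrix times $\bU_t$. This expression is $C\sqrt{nD}$-Lipschitz in $\bW$. Its gradient in $\bU_t$ has Frobenius norm at most $C\sqrt D(\sqrt D+\|\bW_t\|)$. Its average over $\bW$ is therefore $C\sqrt n\,D$-Lipschitz on $SO(D)^n$, for the $\ell^2$ sum of the Frobenius metrics.

An $A$-Lipschitz function on that space is sub-Gaussian with variance proxy $CA^2/D$, for every $n$ \cite[Theorem~5.17]{Meckes}. Together with Gaussian concentration, this shows that $\imath_\xi-d_\xi$ is sub-Gaussian given $M$, with variance proxy $CnD$. There are $2^n$ choices of $\xi$, so
\begin{align}
\E\max_\xi|\imath_\xi-d_\xi|\le Cn\sqrt D. \label{eq:max}
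\end{align}

Let $L'$ be a minimizer of $d_\xi+\chi(\xi)$ over $\xi$. It is a function of $M$ with entropy at most $n\log2$. Mutual information is the minimum over output laws of the average divergence, so
\[
I(\bX;\bY^\xi\mid\bU,V,L=\ell,L'=\xi)\le\E[d_\xi\mid L=\ell,L'=\xi].
\]
Comparing the optimal label $L$ with $(L,L')$ and using \eqref{eq:max}, we obtain
\begin{align}
\E I_L(\gamma)\le\E\min_\xi\big(d_\xi+\chi(\xi)\big)+n\sqrt D\log2\le\E\min_\xi\big(\imath_\xi+\chi(\xi)\big)+Cn\sqrt D. \label{eq:compare}
\end{align}

In the last minimum take $\xi_t=1\{Z_t(\varphi)<0\}$. This choice depends only on $(\bY(\gamma),\bU,V,L)$. By the chain rule and the Gaussian upper bound on the information in the fresh observations,
\[
\E\imath_\xi\le\E I_L(\gamma)+\frac\varepsilon2\,\E\sum_{t,i}\xi_t\varphi_{ti}\Sigma_{t,ii}.
\]
Since $Z_t$ has mean zero, $\E[\xi_tZ_t]=-\frac12\E|Z_t|$. Thus \eqref{eq:compare} becomes
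\[
\frac\varepsilon4\sum_t\E|Z_t(\varphi)|\le\frac{\varepsilon^2nD}{4\eta}+Cn\sqrt D,
\]
which is \eqref{eq:conc}.

\subsection{The derivative along the interpolation}

Fix $\ell$ and $t$. Expectations and covariances in this paragraph are conditional on $L=\ell$. Substituting $\gamma=m+z$ in \eqref{eq:ward} and using \eqref{eq:z} gives
\begin{align}
e_i(1-m_je_j)-e_j(1-m_ie_i)=(m_j-m_i)\cov(\Sigma_{ii},\Sigma_{jj})+\zeta_{ij},\qquad \sum_{i,j}|\zeta_{ij}|\le C\E\|\Sigma\|_F^2+C\eta D^2. \label{eq:ward2}
\end{align}
Put $c=\sum_ja_j(1-m_je_j)$. By \eqref{eq:basic}, $c\ge1/(1+K\Lambda)$. By \eqref{eq:weights}, $\sum_ja_je_j=vc$. Hence multiplying the left side of \eqref{eq:ward2} by $a_j$ and summing over $j$ gives exactly $cy_i$. Now multiply by the bounded numbers $h_i=\partial_\tau m_i/(1+vm_i)$ and sum over $i$:
\[
c\sum_ih_iy_i=\cov\Big(\sum_ih_i\Sigma_{ii},\sum_ja_jm_j\Sigma_{jj}\Big)-\cov\Big(\sum_ih_im_i\Sigma_{ii},\sum_ja_j\Sigma_{jj}\Big)+\sum_{i,j}h_ia_j\zeta_{ij}.
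\]
In each covariance, the first argument is bounded by $CD$. The second argument, once centered, has the form $CZ_t(\varphi)/D$ for an array $\varphi$ with entries in $[0,1]$.

Sum over $t$ and average over $\ell$. Equations \eqref{eq:dG}, \eqref{eq:conc} and \eqref{eq:thermal} give
\[
\E|\partial_\tau G_L|\le C(\eta nD+n/\eta)\le C\eta nD.
\]
Finally, use the same $L$, $v$ and $z$ at $\tau'$. The concave function $I_\ell$ lies below its tangent plane. Taylor's theorem for $m$ and $\kappa$ then gives
\[
G_\ell(\tau',v,z)\le G_\ell(\tau,v,z)+(\tau'-\tau)\,\partial_\tau G_\ell+CnD(\tau'-\tau)^2.
\]
This proves \eqref{eq:step}, and with it Theorem~\ref{thm:add}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:cap}}\label{sec:proofcap}

We will use the following observation twice. Suppose that a design has all slacks at least $-\epsilon$. Lower each of the numbers $R_{j0}$, $\rho_{jk}$ and $R_{jk}-\rho_{jk}$ by $\epsilon$, stopping at zero. Each sum $\sum_j\varrho_j^\omega$ then either drops by at least $\epsilon$ or becomes zero. All slacks become nonnegative, and each rate has moved by at most $2\epsilon$.

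\subsection{Achievability}

Fix a design and use coded time sharing according to $Q$. Transmitter $j$ draws a Gaussian common codebook of power $P_j-p_{jk}-p_{j\bk}$. For each common codeword and each of its receivers $k$, it draws a Gaussian private codebook of power $p_{jk}$ and normalized rate $R_{jk}-\rho_{jk}$. It sends the sum of the selected codewords.

Receiver $k$ jointly decodes all the common layers that it hears and the private layers meant for it. By the packing lemma \cite{EK}, the error event with pattern $\omega$ has vanishing probability if $\sum_j\varrho_j^\omega<\E[F_{k,N}(q^\omega)-F_{k,N}(q^0)]$, where $F_{k,N}$ is the normalized log-determinant in Lemma~\ref{lem:pot}(iv). The power constraint is met by the usual arbitrarily small back-off. Since $F_{k,N}\to F_k$, the observation above shows that every point of $\cR$ is a limit of points of $N^{-1}\cC_N$.

All these regions are uniformly bounded by single-user capacities. To prove Hausdorff convergence, it remains to show that every subsequential limit $R$ of points of $N^{-1}\cC_N$ lies in $\cR$.

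\subsection{Reduction to chains of error patterns}

Suppose that such a limit $R$ is not in $\cR$. By the observation above, there is an $\epsilon>0$ such that every design for $R$ has a slack below $-\epsilon$. The set of slack vectors is convex, because designs can be mixed. By separation, there is a probability vector $\mu$ such that
\begin{align}
\sum_{k,\omega}\mu_{k,\omega}S_{k,\omega}\le-\epsilon\qquad\text{for every design.} \label{eq:sep}
\end{align}

By Lemma~\ref{lem:pot}(ii), $S_{k,\omega}$ is submodular in $\omega$. Among measures with given marginals, the comonotone one minimizes the integral of every submodular function \cite{Tchen}. We may therefore assume in \eqref{eq:sep} that each $\mu_{k,\cdot}$ is supported on a nonempty totally ordered set $\Omega_k$. We will contradict \eqref{eq:sep} by constructing a design whose slacks on these chains are arbitrarily close to being nonnegative.

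\subsection{Decoupling}

Take a good code for the $N$-th network, with normalized rates close to $R$. Let $M_j$ collect the messages of transmitter $j$, let $M=(M_j)_j$, and put $V_{jk}=(M_{j0},M_{jk})$. We write $\lesssim$ for inequality up to $\epsilon'nN$, where $\epsilon'$ can be made arbitrarily small by choosing first a level $K_0$, then $N$, and then $n$ sufficiently large. Conditioning on the fading matrices is left implicit.

For every $T\subseteq\cT_k$, Fano's inequality gives
\begin{align}
nN\sum_{j\in T}(R_{j0}+R_{jk})\lesssim I\big(\bX;\bY_k\mid(V_{jk})_{j\in\cT_k\setminus T}\big)-I\big(\bX;\bY_k\mid(V_{jk})_{j\in\cT_k}\big). \label{eq:fano}
\end{align}

Replace $\bX_{jt}$ by zero whenever $\|\bX_{jt}\|^2>K_0N_j$. The set of affected times has size $O(n/K_0)$, and revealing it costs at most $n\log2$. Given this set, the Gaussian upper bound and concavity show that the outputs at those times carry $O(nNK_0^{-1}\log K_0)$ information, both before and after the replacement. The other outputs are unchanged. Hence \eqref{eq:fano} remains true for the modified codewords, which we use from now on.

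Theorem~\ref{thm:add} now applies to the stacked input of each receiver, with $K=K_0\max\{1,\max g_{kj}\}$ and $\Theta_k=r_k([0,K])$. Apply part (b) to the last term in \eqref{eq:fano}, obtaining a label $L_k$ and a profile $\theta_k^*\in\Theta_k^n$. Let $L=(L_k)_k$, so that $H(L)\lesssim0$. For each value $\ell$ define
\[
f_j(s)=I(\bX_j;\tX_j(s)\mid L=\ell),\qquad f_j^k(s)=I(\bX_j;\tX_j(s)\mid V_{jk},L=\ell),\qquad P_{jt}=\frac{\E[\|\bX_{jt}\|^2\mid L=\ell]}{N_j}.
\]
Their dependence on $\ell$ is suppressed, and $\E$ below averages over $L$. Write $\Psi_k(\theta)=D_k\sum_tJ_k^*(\theta_t)$. We need three bounds.

First,
\begin{align}
I\big(\bX;\bY_k\mid(V_{jk})_{j\in\cT_k}\big)\gtrsim\E\Big[\sum_{j\in\cT_k}f_j^k(g_{kj}\theta_k^*)+\Psi_k(\theta_k^*)\Big]. \label{eq:lower}
\end{align}
To see this, start from Theorem~\ref{thm:add}(b). Refining $L_k$ to $L$ only lowers its right side. Expand the entropy of the Gaussian observations by the chain rule, and in the $j$-th term condition further on the messages $M_{-j}$ of the other transmitters. The resulting information is at least $\E f_j^k-I(M_j;M_{-j}\mid V_{jk},L)$. The subtracted quantity is at most $H(L)$, because the messages are independent.

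Second, for every profile $\theta=\theta(L)\in\Theta_k^n$,
\begin{align}
I\big(\bX;\bY_k\mid(V_{jk})_{j\in\cT_k\setminus T}\big)\lesssim\E\Big[\sum_{j\in T}f_j(g_{kj}\theta)+\sum_{j\in\cT_k\setminus T}f_j^k(g_{kj}\theta)+\Psi_k(\theta)\Big]. \label{eq:upper}
\end{align}
This follows by revealing $L$, applying Theorem~\ref{thm:add}(a) given $L=\ell$, and using subadditivity of entropy.

Third, for every profile $s=s(L)$,
\begin{align}
\E f_j(s)\lesssim nNR_{j0}+\E f_j^k(s)+\E f_j^{\bk}(s). \label{eq:split}
\end{align}
Indeed, $\E f_j(s)\le H(M_{j0})+I(M_{jk};\tX_j(s)\mid M_{j0},L)+\E f_j^k(s)$. The middle term is at most $\E f_j^{\bk}(s)+I(M_{jk};M_{j\bk}\mid M_{j0},L)$, and this last information is at most $H(L)$.

\subsection{Construction of the design}

Fix $\ell$ and put $b^{jk}=g_{kj}\theta_k^*$. For each $j$ and $t$, call $k$ the \emph{owner} of $(j,t)$ if $b^{jk}_t>b^{j\bk}_t$. In case of a tie, choose one owner arbitrarily. Let $\mathcal P$ be the box of arrays $p=(p_{jkt})$ with $p_{jkt}\in[0,P_{jt}]$ when $k$ is the owner and $p_{jkt}=0$ otherwise.

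An array $p\in\mathcal P$ defines powers $q_t^\omega$ at each time $t$. For $\omega\in\Omega_k$ set
\begin{align}
\theta^\omega_{kt}=\min\{\theta_k(q_t^\omega),\theta^*_{kt}\}. \label{eq:choice}
\end{align}
By Lemma~\ref{lem:pot}(i), these profiles lie in $\Theta_k^n$, depend continuously on $p$, and decrease along $\Omega_k$.

For each pair $(j,k)$, apply Lemma~\ref{lem:layer} to $f_j^{\bk}$, with reference profile $b^{j\bk}$ and chain $\{g_{kj}\theta_k^\omega:\omega\in\Omega_k\}$. Let $\mathcal A(p)$ be the set of $p'\in\mathcal P$ such that $(p'_{jkt})_t$ is admissible for every pair $(j,k)$.

This set is nonempty. Admissible values never exceed $P_{jt}$, by \eqref{eq:pi}. If $k$ is not the owner of $(j,t)$, then $g_{kj}\theta^\omega_{kt}\le b_t^{jk}\le b_t^{j\bk}$, so zero is admissible at that time. The set $\mathcal A(p)$ is also convex and has a closed graph. Kakutani's theorem therefore provides an array $p\in\mathcal A(p)$, which we fix.

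Define $\rho_{jk}(\ell)$ by
\begin{align}
f_j^{\bk}(b^{j\bk})=nN\rho_{jk}(\ell)+\frac{N_j}2\sum_t\log(1+b_t^{j\bk}p_{jkt}). \label{eq:rho}
\end{align}
Lemma~\ref{lem:layer} states that
\begin{align}
f_j^{\bk}(s)\le nN\rho_{jk}(\ell)+\frac{N_j}2\sum_t\log(1+s_tp_{jkt}) \label{eq:dom}
\end{align}
for every $s\le b^{j\bk}$ and for every $s=g_{kj}\theta_k^\omega$ with $\omega\in\Omega_k$. Taking $s=0$ gives $\rho_{jk}(\ell)\ge0$. Given $V_{j\bk}$, the codeword $\bX_j$ is a function of $M_{jk}$, so $nN\rho_{jk}(\ell)$ is at most the logarithm of the size of that message set.

Take $Q=(L,t)$ with $t$ uniform on $\{1,\dots,n\}$, the powers $P_{jt}$ and $p_{jkt}$, and the splits $\rho_{jk}=\E\rho_{jk}(L)$. After an arbitrarily small adjustment of the splits, this is a design for $R$.

\subsection{Verification of the slacks}

Fix $k$ and $\omega\in\Omega_k$. Let $T=\{j:\omega_j\ge1\}$ and $s_j=g_{kj}\theta_k^\omega$, so that $s_j\le b^{jk}$. Put $B_j=\frac{N_j}2\E\sum_t\log(1+s_{jt}q^\omega_{jt})$. Then
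\begin{align*}
\omega_j=0:&\qquad \E f_j^k(s_j)\le nN\rho_{j\bk}+B_j,\\
\omega_j=1:&\qquad \E f_j(s_j)\lesssim nN(R_{j0}+\rho_{jk}+\rho_{j\bk})+B_j,\\
\omega_j=2:&\qquad \E f_j(s_j)\le B_j.
\end{align*}
The first line is \eqref{eq:dom} with $k$ and $\bk$ exchanged. The second combines \eqref{eq:split} with \eqref{eq:dom} for both receivers, and uses $p_{jkt}\,p_{j\bk t}=0$ to merge the two logarithms. The third is the Gaussian upper bound.

Insert these bounds in \eqref{eq:upper} with $\theta=\theta_k^\omega$. Insert \eqref{eq:rho}, with $k$ and $\bk$ exchanged, in \eqref{eq:lower}. Then \eqref{eq:fano} becomes
\[
nN\sum_{j\in\cT_k}\varrho_j^\omega\lesssim N\,\E\sum_t\Big[\Gamma_k(\theta^\omega_{kt},q_t^\omega)-\Gamma_k(\theta^*_{kt},q_t^0)\Big]\le N\,\E\sum_t\Big[F_k(q_t^\omega)-F_k(q_t^0)\Big].
\]
The last step is Lemma~\ref{lem:pot}(iii), which applies because of \eqref{eq:choice}. Thus $S_{k,\omega}\ge-\epsilon'$ for all $k$ and all $\omega\in\Omega_k$, with $\epsilon'$ arbitrarily small. This contradicts \eqref{eq:sep}, so $R\in\cR$.

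Finally, suppose that a message $M_{jk}$ is absent. Then $\bX_j$ is a function of $V_{j\bk}$, so the extrinsic variances of $f_j^{\bk}$ vanish and \eqref{eq:adm} forces $p_{jkt}=0$. The same argument therefore works within the class of designs that give no private power to absent messages. \hfill$\square$

\section{Conclusion}

When each transmitter is heard by at most two receivers and the fading is isotropic and unknown to the transmitters, no code improves on Gaussian superposition by a positive rate per antenna in the large system limit. The reason is that each receiver probes a codebook only through its Gaussian noise transform, and with two receivers two layers reproduce everything that matters.

The result is asymptotic in the number of antennas at fixed gains. It is proved for real channels, for fading that is independent over time, and for joint invariance of the links at each receiver. Theorem~\ref{thm:add} does not depend on the network topology, but the construction of the layers does. The case of transmitters heard by three or more receivers remains open.

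\end{document}
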